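\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\I}{\mathbb I}
\newcommand{\tp}{{\mathrm T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cB}{\mathcal B}
\newcommand{\cU}{\mathcal U}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Byzantine-Robust Distributed Inference at the Gaussian Rate\\ from Three Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a $p$-dimensional mean from $m$ machines with $n$ observations each, when a fraction $\alpha$ of the machines is Byzantine. For Gaussian data the best possible error is of order $\alpha/\sqrt n+\sqrt{p/(mn)}$. For heavy-tailed data, known polynomial-time methods either multiply the first term by $\sqrt p$ or replace $\alpha$ by $\sqrt\alpha$. We construct a polynomial-time estimator that attains the Gaussian rate, with no logarithmic factor and with sub-Gaussian confidence, when the covariance is unknown and only $q\ge3$ moments are bounded. It needs about $\sqrt p\,\alpha^{-2/(q-2)}$ observations per machine, which can be far fewer than $p$. When the sampling error dominates, it is asymptotically equivalent to the mean of the honest data, so its efficiency is one. For fixed $\alpha$, a low-degree lower bound matches the threshold $\sqrt p$. With fewer than four moments, a barrier remains however many machines are available. The rate extends to smooth and strongly convex risk minimization.
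\end{abstract}
\noindent\textbf{keywords:} Byzantine robustness, distributed inference, heavy tails, statistical efficiency, computational threshold

\section{Introduction}

A statistical procedure that runs on many machines has two kinds of outliers to contend with. Some machines may be broken or hostile, and even a working machine may hold extreme observations because the data are heavy-tailed. The median of the local means protects against both, which explains its popularity. In high dimensions, however, its error is far from the known lower bound. This paper asks whether that lower bound can be reached in polynomial time under a moment assumption alone.

Let $N=mn$ independent copies $X_{ji}$ of a random vector $X\in\R^p$ be stored on $m$ machines, where $j\le m$ indexes the machine and $i\le n$ the observation. The mean $\mu$ and the covariance $\Sigma$ are unknown. We assume that, for some $q=2+\kappa\ge3$ and a known $\sigma$,
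\begin{equation}\label{eq:mom}
\E|\ip{v}{X-\mu}|^{q}\le\sigma^q\qquad\text{for every unit vector }v.
\end{equation}

\begin{definition}[Byzantine Machines]
An unknown set $\cB$ of at most $\alpha m$ machines is fixed before the data are drawn. The machines outside $\cB$, called honest, report their observations. Each machine in $\cB$ reports $n$ arbitrary vectors, which may depend on all the data.
\end{definition}

Already for Gaussian data, no estimator has error of smaller order than
\begin{equation}\label{eq:gauss}
\sigma\Big(\frac{\alpha}{\sqrt n}+\sqrt{\frac pN}\Big);
\end{equation}
see Observation 1 of \citet{yin18}. We call \eqref{eq:gauss} the \emph{Gaussian rate}. \citet{tu21} introduced the variance reduced median-of-means (VRMOM), which raises the asymptotic efficiency of the median-of-means from $2/\pi$ to nearly $3/\pi$. Its Byzantine term is $\alpha\sqrt{p/n}$. They asked whether a computationally efficient method can remove the factor $\sqrt p$ without giving up efficiency.

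We answer this question with the \emph{variance calibrated mean} (VCM). It runs in polynomial time, and with probability $1-e^{-t}$ its error is at most a constant times
\begin{equation}\label{eq:intro}
\sigma\bigg\{\sqrt{\frac{p+t}{N}}+\frac{\alpha}{\sqrt n}+\Big(\frac\alpha n\Big)^{1-1/q}n_0^{1/2-1/q}\bigg\},
\end{equation}
where $n_0$ is $\sqrt p$ up to logarithms. The last term is absorbed by the second once $n\ge n_0\alpha^{-2/\kappa}$. Without the factor involving $n_0$, that term is unavoidable for any estimator. So, up to logarithms, insisting on polynomial time multiplies the required local sample size by at most $\sqrt p$.

\subsection{Contributions and Related Works}

Theorem \ref{thm:rate} proves \eqref{eq:intro}. Its main ingredient, Theorem \ref{thm:cov}, estimates a covariance matrix in operator norm from three moments and about $p^{3/2}$ observations in total, while a constant fraction of the machines lie. Theorem \ref{thm:eff} shows that the VCM has efficiency one. Theorem \ref{thm:low} and Proposition \ref{prop:allm} give the lower bounds, and Theorem \ref{thm:opt} treats risk minimization.

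Coordinate-wise rules lose a factor $\sqrt p$ \citep{yin18,tu21}. Spectral and sum-of-squares rules avoid it, but their Byzantine term is $\sqrt{\alpha/n}$ \citep{yin19,zhu23,ably26}. That term is optimal under two moments. Our result shows that a third moment is enough to replace it by $\alpha/\sqrt n$. The closest earlier work is by \citet{tian26}. They calibrate a filter with a covariance estimate built from local sample covariances, as we do. They assume sub-Gaussian gradients and match the lower bound up to logarithms in a range of parameters. They also allow heterogeneous machines, which we do not. For discrete distributions, where the mean determines the covariance, rates near $\alpha/\sqrt n$ are due to \citet{qv18} and \citet{jo20}.

Several ideas below come from work on data that are not divided among machines.
\begin{itemize}
\item Filtering along $\log(1/\alpha)$ directions at once, followed by a search in the remaining subspace, is due to \citet{dkklms18}; see also \citet{dkpp23}.
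\item Bounding a sum of squared quadratic forms through Kronecker products follows \citet{hss15}.
\item Pairwise inner products are used to control outliers by \citet{dhpt24} and \citet{dhk25}. The exponent $1/4-1/(2q)$, and second-moment matrices reweighted by inner products with one data point, appear in work of \citet{ht26} on the $2\to q$ norm. We quote that preprint from memory and use none of its results.
\item The decoupling argument in Lemma \ref{lem:means} follows \citet{alpt10}.
\item The lower bound uses the hidden-direction method of \citet{dks17}. For $n=1$, closely related bounds are in \citet{dhpt24}.
\end{itemize}
The new elements are a semidefinite program that performs an analysis of variance across machines in all directions at once, its analysis under three moments, and the use of stopped partial sums to remove the skewness bias of the median.

\subsection{Paper Organization and Notations}

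Section \ref{sec:method} constructs the estimator and states the upper and lower bounds. Section \ref{sec:opt} applies it to risk minimization, and Section \ref{sec:concl} lists what remains open. All proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm or the size of a set, $\|\cdot\|$ for the operator norm, $\preceq$ for the semidefinite order, $\otimes$ for the Kronecker product and $P_V$ for the projection onto a subspace $V$. The indicator function is $\I$, and $x_+=\max(x,0)$. The number $[x]_K$ is the point of $[-K,K]$ nearest to $x$. The local mean of machine $j$ is $\bar X_j$. Suprema over $v$ run over $|v|\le1$. Constants depend only on $q$, and $C$ may change from line to line. Put
\[
\cU_d=\{u\in(8\sqrt d)^{-1}\mathbb Z^d:|u|\le1\}.
\]
By a volume comparison $|\cU_d|\le e^{4d}$. Rounding coordinates toward zero maps each point of the unit ball to a point of $\cU_d$ within distance $1/8$. We ignore the exponentially small errors made in solving convex programs and eigenvalue problems.

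\section{Proposed Methods}\label{sec:method}

\subsection{Variance Calibrated Mean Estimator}

Rescale so that $\sigma=1$. Fix a confidence parameter $t\ge1$ and set
\[
L=\log(8Np),\qquad n_0=\sqrt p\,L^2+L^{27},\qquad \omega=(n_0/n)^{\kappa/2},\qquad \nu=\sqrt{(p+t)/m}.
\]
The powers of $L$ have not been optimized. We first describe the method when a number $\gamma$ is given with
\begin{equation}\label{eq:regime}
\max\{\alpha,\omega,\nu^2\}\le\gamma\le\gamma_*,
\end{equation}
where $\gamma_*$ is a small constant. Put $\varepsilon=\gamma+\nu$ and $k=\lceil\log(1/\varepsilon)\rceil$. The aim is an error of order $\varepsilon/\sqrt n$. We start from a known pilot estimator $\tilde\mu$, recalled in Lemma \ref{lem:pilot}, whose error is of order $\sqrt{\gamma/n}$.

\paragraph{The key idea.}
If the Byzantine machines move the average of the vectors $\sqrt n\bar X_j$ by $x$, they add about $x^2/\alpha$ to the variance in that direction. This exposes every $x\gg\alpha$, provided that $\Sigma$ is known to accuracy $\alpha$. But the same machines can also distort the estimate of $\Sigma$. When $n\ll p$, honest sample covariances have large eigenvalues of their own, so the distortion cannot be found by inspecting one machine at a time.

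A machine can inflate its variance in a direction $v$ in two ways. It can enlarge many of its observations. Then their squared projections on $v$ are positively correlated within the machine, whereas on honest machines they are independent, whatever the tails. Or it can plant a few very large projections. Planted points then have large inner products with each other. Heavy-tailed honest points also have large inner products, but a third moment limits the variance that the neighbours of any one point can carry. Our program has one constraint for each kind of attack.

\paragraph{Step 1: estimating the covariance.}
Let $r=\lfloor n/2\rfloor$, $b=n/L^2$ and $D=b\sqrt p$. For $i\le r$, let $Z_{ji}=(X_{j,2i}-X_{j,2i-1})/\sqrt2$ if this vector has squared norm at most $D$, and $Z_{ji}=0$ otherwise. Define
\begin{align*}
S_j&=\frac1r\sum_iZ_{ji}Z_{ji}^\tp,\qquad
U_j=\frac1{r(r-1)}\sum_{i\ne i'}Z_{ji}Z_{ji}^\tp\otimes Z_{ji'}Z_{ji'}^\tp,\\
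\Gamma_{jl}&=U_j+U_l-S_j\otimes S_l-S_l\otimes S_j,\qquad
H_l(z)=\sum_i\big(|\ip z{Z_{li}}|-b\big)_+Z_{li}Z_{li}^\tp .
\end{align*}
For distinct honest machines, $\Gamma_{jl}$ has mean zero. Let $\beta=2\varepsilon$ and $\lambda=C_0\varepsilon$, with $C_0$ a large constant. Find $w\in\R^m$ and a symmetric $W\in\R^{m\times m}$ such that, for all $j,l,i$,
\begin{gather}
W\succeq ww^\tp,\quad 0\le W_{jl}\le w_j\le1,\quad \sum_jw_j\ge(1-\beta)m,\quad\sum_lW_{jl}\ge(1-\beta)mw_j,\label{eq:W}\\
\sum_{j,l}W_{jl}\Gamma_{jl}\preceq\lambda m^2I,\label{eq:anova}\\
\sum_lW_{jl}H_l(Z_{ji})\preceq\lambda mrb\,w_jI.\label{eq:nbr}
\end{gather}
This is a semidefinite program of polynomial size. Set $\hat\Sigma=m^{-1}\sum_jw_jS_j$. If the program is infeasible, stop and return $\tilde\mu$.

\paragraph{Step 2: filtering the local means.}
Let $\tilde y=\sqrt n\tilde\mu$ and $x_j=\sqrt n\bar X_j-\tilde y$. Start from new weights $\pi_j=1$. Let $V$ be spanned by the top $k$ eigenvectors of $m^{-1}\sum_j\pi_jx_jx_j^\tp-\hat\Sigma$. As long as the $k$-th eigenvalue exceeds $C_1\varepsilon$, update
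\[
\chi_j=|P_Vx_j|^2\,\I\{|P_Vx_j|^2>C_2k\},\qquad
\pi_j\leftarrow\pi_j\Big(1-\frac{\chi_j}{\max_{l:\pi_l>0}\chi_l}\Big),
\]
and recompute $V$. Here $C_1,C_2$ are large constants. If $p\le k$, take $V=\R^p$ and make no update. At the end put $\check y=\tilde y+m^{-1}\sum_j\pi_jx_j$. This estimates $\sqrt n\mu$ well outside $V$.

\paragraph{Step 3: stopped sums.}
Inside $V$ we work one direction at a time. A median would be biased by skewness. We instead stop each machine's partial sums when they leave an interval. This bounds the machine's influence, and by Wald's identity the stopping creates no bias.

Embed $\cU_{\dim V}$ isometrically in $V$, and round its points into $\cU_p$ to obtain a set $\cU$. Let $K=10\sqrt{\varepsilon/\gamma}$. For $u\in\cU$, let $a$ be an integer nearest to $\ip u{\tilde y}$, and put
\[
M_{ji}=\frac1{\sqrt n}\sum_{i'\le i}\ip u{X_{ji'}}-\frac{ia}n,\qquad
\tau_j=n\wedge\min\{i:|M_{ji}|>K\},\qquad
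\hat y_u=a+\frac{\sum_j[M_{j\tau_j}]_{2K}}{\sum_j\tau_j/n}.
\]
Let $\hat y$ minimize $\max_{u\in\cU}|\ip uy-\hat y_u|$ over $y\in\check y+V$, and return $\hat\mu=\hat y/\sqrt n$. This is a linear program of polynomial size, because $|\cU|\le e^{4k}\le Cm^2$.

\paragraph{General parameters.}
To meet \eqref{eq:regime} we merge machines. Let
\[
\gamma_0=\max\{\alpha,\nu^2\},\qquad g=\lceil(\omega/\gamma_0)^{2/q}\rceil,\qquad\gamma=2g\gamma_0.
\]
If $\gamma>\gamma_*$, return $\tilde\mu$. Otherwise form $\lfloor m/g\rfloor$ groups of $g$ machines and drop the remaining machines. Run Steps 1--3 with the groups in the role of machines, keeping the same $L$ and $\tilde\mu$. The result is the VCM estimator.

\subsection{Theories for VCM Estimator}

\begin{theorem}[Convergence rate of VCM]\label{thm:rate}
For every $q\ge3$ there are constants $\alpha_0,C>0$ with the following property. Assume \eqref{eq:mom}, $\alpha\le\alpha_0$ and $1\le t\le\alpha_0N$. The VCM estimator is computed in time polynomial in $m,n,p$. With probability at least $1-e^{-t}$, simultaneously for all reports of the Byzantine machines,
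\begin{equation}\label{eq:rate}
|\hat\mu-\mu|\le\mathsf e(t):=C\sigma\bigg[\sqrt{\frac{p+t}N}+\frac\alpha{\sqrt n}+\min\Big\{\Big(\frac\alpha n\Big)^{1-1/q}n_0^{1/2-1/q},\ \sqrt{\frac\alpha n}\Big\}\bigg].
\end{equation}
In particular, if $n\ge n_0(\alpha+\nu)^{-2/\kappa}$, the error is at most $C\sigma\{\alpha/\sqrt n+\sqrt{(p+t)/N}\}$.
\end{theorem}

With four moments, the last condition holds in every dimension as soon as $m$ is below $n^2$ by a power of $L$. By comparison, the bound for VRMOM is optimal only for bounded $p$ and $m=O(n)$.

\begin{remark}
A term $(\alpha/n)^{1-1/q}$ is necessary for every estimator. Let $\eta=\alpha/(10n)$. Compare $X=0$ with the variable that equals $\eta^{-1/q}/2$ with probability $\eta$ and is zero otherwise. Both satisfy \eqref{eq:mom} with $\sigma=1$. Under the second law, with probability at least $0.9$ at most $\alpha m$ machines hold a nonzero value, and the data are then a legal corruption of the first. The means differ by $\eta^{1-1/q}/2$. Hence, when $\alpha\ge\nu$, the Gaussian rate requires $n\gtrsim\alpha^{-2/\kappa}$.
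\end{remark}

Step 1 has a guarantee of its own.

\begin{theorem}[Covariance estimation]\label{thm:cov}
Assume \eqref{eq:mom} with $\sigma=1$, and \eqref{eq:regime}. With probability at least $1-e^{-t-3}$, for all Byzantine reports, the program \eqref{eq:W}--\eqref{eq:nbr} is feasible and each of its solutions gives $\|\hat\Sigma-\Sigma\|\le C\varepsilon$.
\end{theorem}

For a fixed small $\varepsilon$, this takes $m\asymp p$ machines with about $\sqrt p$ observations each. The division into machines matters: if the same fraction of individual observations were corrupted, about $p^2$ of them would appear to be needed in polynomial time, even for Gaussian data \citep{dks17,dhpt24}.

We turn to efficiency. Let $\bar X_{\rm hon}$ be the mean of the observations on the honest machines.

\begin{theorem}[Asymptotic efficiency of VCM]\label{thm:eff}
Consider a sequence of problems satisfying \eqref{eq:mom} with $\sigma=1$, $p=o(m)$ and $\alpha+\omega=o(\sqrt{p/m})$. Put $\rho=(\alpha+\omega)\sqrt{m/p}+\sqrt{p/m}+1/L$, and run Steps 1--3 with $t=p/\sqrt\rho$ and $\gamma=\alpha+\omega+\nu^2$. Then
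\[
|\hat\mu-\bar X_{\rm hon}|=o_\Pb\big(\sqrt{p/N}\big).
\]
In particular, if $p$ and the law of $X$ are fixed, then $\sqrt N(\hat\mu-\mu)\xrightarrow{d}\mathcal N(0,\Sigma)$.
\end{theorem}

The efficiency is therefore $1$, against $3/\pi$ for VRMOM. For inference on one given contrast $\ip v\mu$ in high dimensions, apply the theorem to the scalar data $\ip v{X_{ji}}$. The condition on $\alpha$ is then $\alpha=o(m^{-1/2})$.

\subsection{Computational Lower Bounds}

For two laws $\Pb,\Qb$ of the reported data, let $\mathrm{Adv}_d$ be the supremum of $\E_\Pb f/(\E_\Qb f^2)^{1/2}$ over polynomials $f$ of degree at most $d$. If $\mathrm{Adv}_d\to1$, then $\E_\Pb f-\E_\Qb f$ is negligible compared with the standard deviation of $f$ under $\Qb$, for all such $f$. This is standard evidence of computational hardness \citep{kwb19}. It is not a proof against all polynomial-time algorithms.

\begin{theorem}[Low-degree lower bound]\label{thm:low}
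Let $0<\alpha\le1/2$, and let $\Qb$ be the law of $N$ independent $\mathcal N(0,I)$ observations. There is a law $\Pb$ with two properties.
\begin{enumerate}
\item[(i)] A unit vector $v$ and a set $\cB$ are drawn first, with $\Pb(|\cB|>\alpha m)\le e^{-\alpha m/6}$. Given these, the honest observations are independent $\mathcal N(-\frac14\sqrt{\alpha/n}\,v,\ I-\frac12vv^\tp)$.
\item[(ii)] If $16nd\le\alpha^2p$, then $\mathrm{Adv}_d^2\le\exp\{Cmn^2d^2/(\alpha^2p^2)\}$.
\end{enumerate}
\end{theorem}

An estimator with error below $\frac18\sqrt{\alpha/n}$ would distinguish $\Pb$ from $\Qb$. Fix a small $\alpha$ and $c>0$, and let $m=\lceil p/\alpha^2\rceil$, so that the Gaussian rate is $\alpha/\sqrt n$. For $n\le p^{1/2-c}$, polynomials of degree $p^{c/2}$ fail at this test. For $n\ge p^{1/2+c}$ and large $p$, Theorem \ref{thm:rate} attains $\alpha/\sqrt n$. In this sense the threshold is $n=p^{1/2+o(1)}$, and it is the same under three moments as for Gaussian data.

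The bound in (ii) says nothing when $m$ is large. With heavy tails, a barrier remains.

\begin{proposition}[A barrier for any number of machines]\label{prop:allm}
Fix $3\le q<4$, $0<\alpha\le1/2$ and $c>0$. Let $n\le p^{1-q/4-c}$, and let $m\to\infty$ be bounded by any polynomial in $p$. Suppose that a polynomial-time estimator has error at most $\frac1{16}\sqrt{\alpha/n}$ with probability $1-o(1)$, uniformly over all attacks and all laws satisfying \eqref{eq:mom} with a large constant $\sigma$. Then a polynomial-time test distinguishes, with error probability $o(1)$, a pair of laws from Theorem \ref{thm:low} for which $\mathrm{Adv}_{p^{c/2}}\to1$.
\end{proposition}

\section{Application for Byzantine Distributed Statistical Optimization}\label{sec:opt}

Let $\theta^*$ minimize $F(\theta)=\E f(X,\theta)$ over $\R^p$, and suppose that $|\theta^{(0)}-\theta^*|\le R_0$. Consider an update rule $\Psi$, possibly depending on the data, such that
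\begin{equation}\label{eq:contr}
|\Psi(\theta,z)-\theta^*|\le\varrho|\theta-\theta^*|+\Lambda|z-\nabla F(\theta)|\qquad\text{for }|\theta-\theta^*|\le2R_0,\ z\in\R^p,
\end{equation}
with known $\varrho<1$ and $\Lambda$. If $F$ is $\lambda_1$-strongly convex and $\lambda_2$-smooth, the gradient step $\Psi(\theta,z)=\theta-z/\lambda_2$ satisfies \eqref{eq:contr} with $\varrho=1-\lambda_1/\lambda_2$ and $\Lambda=1/\lambda_2$.

A second example is the surrogate step of \citet{jordan19}, on which the method of \citet{tu21} is built. Let $F_0$ be the empirical risk of a trusted machine, and let $\Psi(\theta,z)$ minimize $F_0(\cdot)-\ip{\nabla F_0(\theta)-z}{\cdot}$ over a closed convex set containing the ball in \eqref{eq:contr}. Suppose that on this set $F_0$ is $\lambda_1$-strongly convex and $\nabla F_0-\nabla F$ is $\zeta$-Lipschitz. The first-order condition gives $\lambda_1|\Psi(\theta,z)-\theta^*|\le|\nabla F_0(\theta)-\nabla F_0(\theta^*)-z|$. So \eqref{eq:contr} holds with $\varrho=\zeta/\lambda_1$ and $\Lambda=1/\lambda_1$.

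The Byzantine machines can steer the iterates, so we round each iterate to a grid at the scale of its current error. For $T$ rounds, put
\[
t'=t+\log T+p\log\frac9{1-\varrho},\qquad\bar\varrho=\frac{\varrho(3-\varrho)}2,\qquad R_{s+1}=\bar\varrho R_s+\Lambda\mathsf e(t').
\]
In round $s$, let $\bar\theta$ be the point of $(1-\varrho)R_sp^{-1/2}\mathbb Z^p$ nearest to $\theta^{(s)}$. Apply the VCM with parameter $t'$ to the gradients $\nabla f(X_{ji},\bar\theta)$, call the result $z$, and set $\theta^{(s+1)}=\Psi(\bar\theta,z)$.

\begin{theorem}[Multi-round convergence rate]\label{thm:opt}
Suppose that $\nabla f(X,\theta)$ has mean $\nabla F(\theta)$ and satisfies \eqref{eq:mom} whenever $|\theta-\theta^*|\le2R_0$. Assume \eqref{eq:contr}, $\alpha\le\alpha_0$, $t'\le\alpha_0N$ and $R_0\ge2\Lambda\mathsf e(t')/(1-\varrho)$. Then, with probability at least $1-e^{-t}$,
\[
|\theta^{(T)}-\theta^*|\le\bar\varrho^{\,T}R_0+\frac{2\Lambda}{1-\varrho}\,\mathsf e(t').
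\]
\end{theorem}

For well-conditioned problems under the sample size condition of Theorem \ref{thm:rate}, the last term has the Gaussian rate when $t+\log T=O(p)$. This removes the factors $\sqrt p$ and $\sqrt{\log n}$ from the first two terms of Theorem 5 of \citet{tu21}.

\section{Conclusions and Future Work}\label{sec:concl}

Three moments and about $\sqrt p$ observations per machine suffice, at a fixed contamination level, to estimate a mean in polynomial time as accurately as if the data were Gaussian. No asymptotic efficiency is lost.

Several questions remain. We do not treat $2<q<3$. We do not know whether the power of $n_0$ in \eqref{eq:rate} is optimal when $\alpha$ is polynomially small in $p$. Compared with VRMOM, our method needs moments in all directions, upper bounds on $\sigma$ and $\alpha$, and $\alpha$ below a small constant. It also communicates more. A machine may replace its data by about $n_0(\alpha+\nu)^{-2/\kappa}$ block means, since normalized block means again satisfy \eqref{eq:mom} up to a constant, but this is still more than one vector. Finally, the program in Step 1 is large, and we report no numerical experiments.

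\appendix
\section*{Appendix}

Appendix \ref{app:up} proves Theorems \ref{thm:rate}--\ref{thm:eff}. Appendix \ref{app:low} proves the lower bounds, and Appendix \ref{app:opt} proves Theorem \ref{thm:opt}.

\section{Proof of Theories for VCM Estimator}\label{app:up}

We take $\sigma=1$. Except in Lemma \ref{lem:pilot} and the proof of Theorem \ref{thm:rate}, we assume \eqref{eq:regime}. About $L$ we use only $L\ge\log(8Np)$. The constant $\gamma_*$ is chosen last, so $\varepsilon\le2\sqrt{\gamma_*}$ is as small as needed. From \eqref{eq:regime}, $\kappa\ge1$ and $\varepsilon\ge m^{-1/2}$ we have
\begin{equation}\label{eq:num}
\begin{gathered}
(\sqrt p/b)^{\kappa/2}\le\gamma,\qquad L^9(L^9/n)^{\kappa/2}\le\gamma,\qquad e^{-L}\le\gamma/L^4,\qquad 2b\le Lb\le r,\\
k\le L,\qquad\varepsilon k^4\le C,\qquad p+t+\log m\le C\varepsilon m/k.
\end{gathered}
\end{equation}
We call an event \emph{likely} if it fails with probability at most $e^{-t-3}$. Fewer than twenty likely events are intersected in all.

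\subsection{Technical Lemmas}

Besides symmetrization, the contraction principle and the scalar Bernstein inequality, we use the following known facts.
\begin{enumerate}
\item[(T1)] \citep{tropp16} For independent centered symmetric $d\times d$ matrices $A_i$,
\[
\E\Big\|\sum A_i\Big\|\le C\sqrt{\log(2d)}\,\Big\|\sum\E A_i^2\Big\|^{1/2}+C\log(2d)\big(\E\max\|A_i\|^2\big)^{1/2}.
\]
\item[(T2)] \citep{tropp12} For independent $d\times d$ matrices $0\preceq A_i\preceq BI$, the probability that $\|\sum A_i\|>2\|\sum\E A_i\|+Bx$ is at most $de^{-x}$.
\item[(T3)] \citep{bousquet02} Let $Y$ be a sum of independent centered vectors of norm at most $B$. With probability at least $1-e^{-x}$, $|Y|\le C\{(\E|Y|^2)^{1/2}+\sqrt{x\|\E YY^\tp\|}+Bx\}$.
\item[(T4)] Let $\mathcal A$ have probability at least $1/2$ in a product of at most $m$ probability spaces. By the bounded differences inequality, with probability at least $1-e^{-x}$ a random point differs from some point of $\mathcal A$ in at most $\sqrt{m(\log2)/2}+\sqrt{mx/2}$ coordinates. By Theorem 3.1.1 of \citet{tal95}, with probability at least $1-4\cdot2^{-x}$ there are two points of $\mathcal A$ such that, in all but at most $x$ coordinates, the random point agrees with one of them.
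\item[(T5)] \citep[cf.][]{bt08} For independent centered variables $\zeta_i$,
\[
\Pb\Big\{\max_i\Big|\sum_{i'\le i}\zeta_{i'}\Big|\ge x,\ \sum_i(\zeta_i^2+\E\zeta_i^2)\le B\Big\}\le2e^{-x^2/(2B)}.
\]
Indeed, $e^{y-y^2/2}\le1+y+y^2/2$ for all $y$, so $\exp\sum_{i'\le i}\{\theta\zeta_{i'}-\theta^2(\zeta_{i'}^2+\E\zeta_{i'}^2)/2\}$ is a supermartingale.
\end{enumerate}
Suppose that $\sup_v\E|\ip v\xi|^q\le C$, and let $O$ have $d$ columns and $\|O\|\le1$. Minkowski's inequality gives $\E|O^\tp\xi|^q\le Cd^{q/2}$. H\"older's inequality then gives
\begin{equation}\label{eq:tail}
\E|\ip v\xi|^i\,\I\{|O^\tp\xi|^2>x\}\le C(d/x)^{(q-i)/2},\qquad i=0,1,2.
\end{equation}

\begin{lemma}[Pilot estimator]\label{lem:pilot}
Under the assumptions of Theorem \ref{thm:rate}, there is a polynomial-time estimator $\tilde\mu$ for which it is likely that $|\tilde\mu-\mu|\le C\{\sqrt{\alpha/n}+\sqrt{(p+t)/N}\}$ for all Byzantine reports.
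\end{lemma}
\begin{proof}
We use the following result of \citet{dkp20}. Take $M$ i.i.d.\ vectors with covariance at most $I$, and let an adversary who sees them replace a fraction $\alpha$. If $\alpha+x/M$ is below an absolute constant, then bucketing followed by a deterministic stability-based algorithm has error $C\{\sqrt\alpha+\sqrt{(p+x)/M}\}$ with probability $1-e^{-x}$. Split each machine into $g'=\lceil t/(\alpha_0m)\rceil\le n$ blocks of size $\lfloor n/g'\rfloor$. Apply the result to the block means with $x=t+3$, and note that $\alpha g'/n\le\alpha/n+t/N$.
\end{proof}

\begin{lemma}[Local variances]\label{lem:var}
Let $\xi_{ji}$ be i.i.d., where $j$ takes at most $m$ values and $i\le r'$, with $n/3\le r'\le n$. Assume $|\xi|^2\le B$, $\|\E\xi\xi^\tp\|\le1.1$ and $\sup_v\E|\ip v\xi|^q\le C$. Put $Q_{ji}=\ip v{\xi_{ji}}^2$, $\sigma_v^2=\E Q_{ji}$, $\Delta=\sqrt{mBL/n}+BL/n$, and
\[
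A_j=\frac1{r'}\sum_i\xi_{ji}\xi_{ji}^\tp-\E\xi\xi^\tp,\qquad s_j(v)=\frac1{r'}\sum_iQ_{ji},\qquad u_j(v)=\frac{\sum_{i\ne i'}Q_{ji}Q_{ji'}}{r'(r'-1)}.
\]
Then:
\begin{enumerate}
\item[(i)] $\E(s_j(v)-3)_+\le C\gamma/L^4$ for all $|v|\le1$;
\item[(ii)] $\E\|\sum_jA_j\|\le C\Delta$ and $\E\sup_v\sum_j(s_j(v)-5)_+\le C(\Delta+\gamma m/L^4)$;
\item[(iii)] $\E\sup_v\big[\sum_j\{\sigma_v^4-\min(u_j(v),18)\}\big]_+\le C\varepsilon m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define $\bar s_j,\bar u_j$ in the same way from $\bar Q_{ji}=\min(Q_{ji},r'/L)$. By \eqref{eq:num},
\[
\E(Q-\bar Q)\le C(L/n)^{\kappa/2}\le C\gamma/L^4.
\]
Also $\E e^{L\bar s_j}\le e^{1.1(e-1)L}\le e^{2L}$. Hence $\E(\bar s_j-3)_+$ and $\E(\bar s_j^2-9)_+$ are at most $Ce^{-L}$. This proves (i).

For fixed signs $\varsigma_j$, apply (T1) to the individual observations to get $\E\|\sum_j\varsigma_jA_j\|\le C\Delta$. Next, $(s_j-5)_+\le(v^\tp A_jv-3)_+\le(s_j-3)_+$. Symmetrization and contraction for the middle expression, together with (i), prove (ii).

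For (iii), observe that
\[
\min(u_j,18)\ge\min(\bar u_j,18)\ge\frac{r'}{r'-1}\Big\{\min(\bar s_j,3)^2-\frac1{r'^2}\sum_i\bar Q_{ji}^2\Big\}.
\]
The right side has mean at least $(\E\bar Q)^2-Ce^{-L}\ge\sigma_v^4-C\gamma$. It remains to bound the fluctuation of its sum over $j$. Both $\bar Q_{ji}/r'$ and $\bar Q_{ji}^2/r'^2$ are $Cr'^{-1/2}$-Lipschitz functions of $\ip v{\xi_{ji}}$ that vanish at zero. So their centered sums over $(j,i)$, with any fixed signs, have expected supremum at most $Cr'^{-1/2}\sqrt{mr'p}=C\sqrt{mp}$. The function $\min(\cdot,3)^2$ is $6$-Lipschitz on $[0,\infty)$. With random signs $\varsigma_j$, its contribution is therefore at most
\[
C\,\E\sup_v\Big|\sum_j\varsigma_j\bar s_j\Big|\le C\sqrt m+C\sqrt{mp}.
\]
Finally, $\sqrt{mp}\le\varepsilon m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cov}}

Let $\Sigma_0=\E ZZ^\tp$ for an honest $Z$. By \eqref{eq:tail}, $0\preceq\Sigma-\Sigma_0\preceq C(p/D)^{\kappa/2}I\preceq C\gamma I$. For any array $(Z_{ji})$, put
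\[
B_{ji}=Z_{ji}Z_{ji}^\tp-\Sigma_0,\qquad A_j=S_j-\Sigma_0,\qquad T_j=\frac1{r(r-1)}\sum_{i\ne i'}B_{ji}\otimes B_{ji'}.
\]
Expanding the products gives
\begin{equation}\label{eq:id}
T_j=U_j-S_j\otimes\Sigma_0-\Sigma_0\otimes S_j+\Sigma_0\otimes\Sigma_0,\qquad
\Gamma_{jl}=T_j+T_l-A_j\otimes A_l-A_l\otimes A_j.
\end{equation}
Use the notation of Lemma \ref{lem:var} with $\xi=Z$. Call an array \emph{regular} if, for all $j,i$ and $|v|\le1$,
\begin{enumerate}
\item[(R1)] $\|\sum_lH_l(Z_{ji})\|\le C\varepsilon mrb$;
\item[(R2)] $\|\sum_lA_l\|+\|\sum_lT_l\|\le C\varepsilon m$;
\item[(R3)] $\sum_l(s_l(v)-5)_+\le C\varepsilon m$ and $\sum_l\min(u_l(v),18)\ge m\sigma_v^4-C\varepsilon m$.
\end{enumerate}

\paragraph{An array of $m$ honest machines is regular with probability at least $1/2$.}
Lemma \ref{lem:var} with $B=D$ and Markov's inequality give (R3) and the first part of (R2).

For (R1), fix $z$ with $|z|^2\le D$. Since $\kappa\ge1$, we have $(x-b)_+\le b^{1-\kappa}x^\kappa$ for $x\ge0$. This is where the third moment is essential. H\"older's inequality gives
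\[
\E(|\ip zZ|-b)_+\ip vZ^2\le Cb(\sqrt D/b)^\kappa=Cb(\sqrt p/b)^{\kappa/2}\le Cb\gamma.
\]
Each summand of $\sum_lH_l(Z_{ji})$ has norm at most $D^2$. Condition on $Z_{ji}$, apply (T2) to the other summands with $x=3L$, and take a union bound over $(j,i)$. The resulting bound is $C\gamma mrb+CLD^2$. Since $LD^2=Lb^2p\le rbp\le\varepsilon mrb$, this is (R1).

For the rest of (R2), write $T_j$ as the average over $i<i'$ of the matrices $\frac12(B_{ji}\otimes B_{ji'}+B_{ji'}\otimes B_{ji})$. The product of two distinct terms has mean zero. The square of one term has mean at most $\E B_{ji}^2\otimes\E B_{ji}^2\preceq D^2I$. Thus $\|\E T_j^2\|\le CD^2/r^2\le Cp/L^4$. Since $0\preceq U_j\preceq2S_j\otimes S_j$, we also have $\|T_j\|\le2(1+\|S_j\|)^2$. By (T2),
\[
(\E\max_j\|T_j\|^2)^{1/2}\le C(1+LD/r)^2\le C(1+p/L^2).
\]
Now (T1) gives $\E\|\sum_jT_j\|\le C(\sqrt{mp}+p)\le C\varepsilon m$, and Markov's inequality proves the claim.

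Give the Byzantine machines fictitious honest data, and apply the first part of (T4). It is likely that this array differs from a regular array on at most $2\nu m$ machines. Mark the quantities of that regular array with a star. Whatever the Byzantine machines report, the input agrees with the starred array on a set $J$ of at least $(1-\beta)m$ machines. The rest of the proof is deterministic.

\paragraph{The program is feasible.}
Take $w=\I_J$ and $W=ww^\tp$. Then \eqref{eq:W} holds. Constraint \eqref{eq:nbr} follows from (R1), because each $H_l$ is positive semidefinite. By (R3), $\|\sum_{j\notin J}S_j^*\|\le C\varepsilon m$. By \eqref{eq:id}, $T_j^*\succeq-S_j^*\otimes\Sigma_0-\Sigma_0\otimes S_j^*$. With (R2), these give $\sum_JT_j\preceq C\varepsilon mI$ and $\|\sum_JA_j\|\le C\varepsilon m$. Hence
\[
\sum_{j,l\in J}\Gamma_{jl}=2|J|\sum_JT_j-2\Big(\sum_JA_j\Big)\otimes\Big(\sum_JA_j\Big)\preceq C\varepsilon m^2I.
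\]
So \eqref{eq:anova} also holds when $C_0$ is large.

\paragraph{Large projections carry little variance.}
Let $(w,W)$ be any solution, and fix a unit vector $v$. Write $\|x\|_W^2=x^\tp Wx$, which defines a seminorm. Split $s_j=s_j(v)$ as $s_j=h_j+f_j$, where $f_j=r^{-1}\sum_iQ_{ji}\I\{Q_{ji}>2b\}$. Let $e,e'$ run over the pairs $(j,i)$ with $Q_{ji}>2b$. Let $W_{ee'}$ be the entry of $W$ for their machines, and put $c_e=\ip v{Z_e}$.

The matrices $(W_{ee'})$ and $(\ip{Z_e}{Z_{e'}}-c_ec_{e'})$ are positive semidefinite, and hence so is their entrywise product. Also $|c_ec_{e'}|\le Q_eQ_{e'}/(2b)$. Therefore
\begin{align*}
r^2\|f\|_W^2=\sum_{e,e'}W_{ee'}c_e^2c_{e'}^2
&\le\sum_{e,e'}W_{ee'}c_ec_{e'}\ip{Z_e}{Z_{e'}}\\
&\le\frac1{2b}\sum_{e,e'}W_{ee'}Q_eQ_{e'}\big\{b+(|\ip{Z_e}{Z_{e'}}|-b)_+\big\}\\
&\le\frac{r^2}2\|f\|_W^2+\frac{\lambda mr^2}2\ip wf,
\end{align*}
where the last line uses \eqref{eq:nbr}. Since $W\succeq ww^\tp$, we conclude that
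\begin{equation}\label{eq:f}
\ip wf\le\|f\|_W\le\lambda m.
\end{equation}

\paragraph{The other projections cannot accumulate on a machine.}
We show that $\mathcal Q=\sum_{j\notin J}w_jh_j^2$ is at most $C\varepsilon m$. Put
\[
a_j=s_j-\sigma_v^2,\qquad\vartheta_j=u_j-2\sigma_v^2s_j+\sigma_v^4,\qquad d_j=\frac1m\sum_lW_{jl}\in[(1-\beta)w_j,\,w_j].
\]
Evaluating \eqref{eq:anova} at $v\otimes v$ and using \eqref{eq:id}, we get
\begin{equation}\label{eq:key}
\sum_jd_j\vartheta_j\le\|a\|_W^2/m+\lambda m/2.
\end{equation}

Consider the right side first. The numbers $z_{jl}=1-W_{jl}\I\{j,l\in J\}$ lie in $[0,1]$. Their sum is at most $4\beta m^2$, because $\sum_{j,l\in J}W_{jl}\ge(1-2\beta)^2m^2$ by \eqref{eq:W}. Since $|a_j^*|\le5+(s_j^*-5)_+$, properties (R2) and (R3) give
\[
\|a\I_J\|_W^2=\Big(\sum_ja_j^*\Big)^2-\sum_{j,l}z_{jl}a_j^*a_l^*\le C\varepsilon m^2.
\]
Outside $J$ we have $a=h+f-\sigma_v^2$, and
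\[
\|h\I_{J^c}\|_W^2\le\beta m\mathcal Q,\qquad\|f\I_{J^c}\|_W\le\lambda m,\qquad\|\I_{J^c}\|_W\le\beta m.
\]
So the right side of \eqref{eq:key} is at most $C\varepsilon m+4\beta\mathcal Q$.

Now consider the left side. Since $\sum_Jd_j\ge(1-3\beta)m$ and $d_j\le1$, properties (R2) and (R3) give
\[
\sum_Jd_j\vartheta_j\ge\sum_j\min(u_j^*,18)-54\beta m-2\sigma_v^2\sum_js_j^*+(1-3\beta)m\sigma_v^4\ge-C\varepsilon m.
\]
For $j\notin J$, drop from $u_j$ the terms with $Q_{ji}>2b$. This gives $u_j\ge h_j^2-(2b/r)h_j\ge h_j^2-h_j$, so $\vartheta_j\ge h_j^2-3h_j-2f_j$. By \eqref{eq:f} and the Cauchy--Schwarz inequality,
\[
\sum_{j\notin J}d_j\vartheta_j\ge(1-\beta)\mathcal Q-3\sqrt{\beta m\mathcal Q}-2\lambda m.
\]
Thus $(1-5\beta)\mathcal Q\le C\varepsilon m+3\sqrt{\beta m\mathcal Q}$, and $\mathcal Q\le C\varepsilon m$.

\paragraph{Conclusion.}
We have
\[
m\,v^\tp(\hat\Sigma-\Sigma_0)v=\sum_{j\notin J}w_js_j-\sum_j\big(1-w_j\I\{j\in J\}\big)s_j^*+\sum_ja_j^*.
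\]
The first sum is at most $\sqrt{\beta m\mathcal Q}+\lambda m\le C\varepsilon m$. The other two are at most $C\varepsilon m$ in absolute value, by (R3) and (R2). Since $v$ was arbitrary, the theorem follows. \qed

\subsection{The Honest Local Means}\label{app:means}

Call an honest machine \emph{tame} if all its observations satisfy $|X-\mu|^2\le pn/L^9$. Let $G$ be the set of tame machines. By \eqref{eq:tail} and \eqref{eq:num}, an honest machine fails to be tame with probability at most $Cn(L^9/n)^{q/2}\le C\gamma$. Since $t\le\gamma m$, it is likely that $|G|\ge(1-C\gamma)m$.

Condition on such a set $G$. Its observations are then i.i.d., with some mean $\mu'$ and covariance $\Sigma'$. Again by \eqref{eq:tail} and \eqref{eq:num},
\begin{equation}\label{eq:bias}
\sqrt n|\mu'-\mu|+\|\Sigma'-\Sigma\|\le C\gamma.
\end{equation}
The vectors $\xi_{ji}=X_{ji}-\mu'$ satisfy the assumptions of Lemma \ref{lem:var} with $r'=n$ and $B=4pn/L^9$, so that $\Delta\le C\varepsilon m/L^4$. From now on $s_j(v)$ refers to these vectors. For $j\in G$, put
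\[
Y_j=n^{-1/2}\sum_i\xi_{ji},\qquad\ell_j(v)=\ip v{Y_j}\,\I\{s_j(v)\le6\},
\]
and let $\delta=\sqrt{\gamma\varepsilon}+\varepsilon/L$.

By (T5), $\Pb(|\ell_j(v)|\ge x)\le2e^{-x^2/16}$. The discarded part is small:
\begin{equation}\label{eq:light}
\Pb(s_j(v)>6)+|\E\ell_j(v)|+|\E\ell_j(v)^2-v^\tp\Sigma'v|\le C\gamma.
\end{equation}
The first term is bounded by Lemma \ref{lem:var}(i). Applying (T5) at the at most $2L$ dyadic scales of $s_j+2$ shows that $\ip v{Y_j}^2\le40L(s_j+2)$ except with probability $4Le^{-10L}$. In all cases $\ip v{Y_j}^2\le e^{2L}$. Hence
\[
\E\ip v{Y_j}^2\I\{s_j>6\}\le CL\,\E(s_j-3)_++e^{-L}\le C\gamma.
\]
This bounds the third term, and the Cauchy--Schwarz inequality bounds the second.

\begin{lemma}[Regularity of the local means]\label{lem:means}
There is a random set $G'\subseteq G$ with $\Pb(|G\setminus G'|>x)\le4\cdot2^{-x}$ such that, on the intersection of four likely events, $|G'|\ge(1-C\gamma)m$ and the following hold.
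\begin{enumerate}
\item[(i)] For $u\in\cU_p$, $|\sum_G\ell_j(u)|\le C\varepsilon m$ and $|\sum_{G'}\ip u{Y_j}-\sum_G\ell_j(u)|\le C\delta m$. In particular $|\sum_{G'}Y_j|\le C\varepsilon m$.
\item[(ii)] $\|m^{-1}\sum_{G'}Y_jY_j^\tp-\Sigma\|\le C\varepsilon$.
\item[(iii)] For some constant $C_3$ and every subspace $V$ of dimension at most $k$,
\[
\sum_{G'}|P_VY_j|^2\,\I\{|P_VY_j|^2>C_3k\}\le C\varepsilon m.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Small sets of machines.} We first show that, with probability at least $1/2$, the set $J=G$ satisfies
\begin{gather}
\sup_v\sum_{j\in J}(s_j(v)-5)_+\le C\varepsilon m/L^4,\label{eq:a}\\
\Big\|\sum_{j\in R}Y_jY_j^\tp\Big\|\le C(\varepsilon m/k+L^3|R|)\quad\text{for all }R\subseteq J.\label{eq:b}
\end{gather}
Lemma \ref{lem:var}(ii) gives \eqref{eq:a} with probability $7/8$. By (T3), with probability $7/8$ we also have $\max_j|Y_j|^2\le C(p+\log m)\le C\varepsilon m/k$.

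For a coefficient vector $c$, write $Y(c)=\sum_jc_jY_j$. Let $\Xi_s$ be the maximum of $|Y(c)|$ over unit vectors with at most $s$ nonzero entries. Call a unit vector \emph{flat} if its nonzero entries have equal absolute values. Take flat vectors $\phi,\phi'$ with disjoint supports of sizes $l\ge l'$. The direction $v$ of $Y(\phi')$ is independent of the machines in the support of $\phi$. Under \eqref{eq:a}, the sum of $s_j(v)+1.1$ over that support is at most $B_l=7l+C\varepsilon m/L^4$. By (T5), the probability that \eqref{eq:a} holds and $|\ip v{Y(\phi)}|>\sqrt{12LB_l}$ is at most $2e^{-6lL}$. For each $l$ there are at most $e^{2lL}$ pairs $(\phi,\phi')$. So, outside a further event of probability $1/8$,
\[
|\ip{Y(\phi)}{Y(\phi')}|\le\sqrt{12LB_s}\,\Xi_s
\]
for all $s$ and all flat $\phi,\phi'$ with disjoint supports of size at most $s$.

Let $|c|\le1$, with ordered absolute entries $c_{(1)}\ge c_{(2)}\ge\cdots$. Then $c$ is a combination of flat vectors supported in its support, with coefficients $\sqrt l(c_{(l)}-c_{(l+1)})$. These coefficients sum to $\sum_lc_{(l)}(\sqrt l-\sqrt{l-1})\le\sqrt L$. Moreover, $\sum_{j\ne l}c_jc_l\ip{Y_j}{Y_l}$ is four times the average of $\ip{Y(c\I_R)}{Y(c\I_{G\setminus R})}$ over all $R\subseteq G$. Therefore
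\[
\Xi_s^2\le\max_j|Y_j|^2+4L\sqrt{12LB_s}\,\Xi_s.
\]
Thus $\Xi_s^2\le2\max_j|Y_j|^2+CL^3B_s$, which gives \eqref{eq:b} because $k\le L$.

Properties \eqref{eq:a} and \eqref{eq:b} pass to subsets, and they pass to a union of two sets if the constants are doubled. Let $G'$ be a largest subset of $G$ with the doubled properties. The second part of (T4) gives the stated tail for $|G\setminus G'|$. In particular it is likely that $|G\setminus G'|\le Ct\le C\nu^2m$. For every $v$, the set $J(v)=\{j\in G':s_j(v)>6\}$ satisfies
\begin{equation}\label{eq:heavy}
|J(v)|\le C\varepsilon m/L^4,\qquad\sum_{J(v)}\ip v{Y_j}^2\le C\varepsilon m/k.
\end{equation}

\emph{Proof of (i) and (ii).} The $\ell_j(u)$ are i.i.d.\ and sub-Gaussian. By Bernstein's inequality, \eqref{eq:light} and union bounds, each of the following is likely to hold for all $u\in\cU_p$ and $R\subseteq G$:
\begin{gather}
\Big|\sum_G\ell_j(u)\Big|+\Big|\sum_G\{\ell_j(u)^2-u^\tp\Sigma'u\}\Big|\le C\varepsilon m,\notag\\
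\sum_R\ell_j(u)^2\le C\{|R|\log(em/|R|)+p+t\}.\label{eq:sub}
\end{gather}
By \eqref{eq:sub}, $\sum_{G\setminus G'}\ell_j(u)^2\le C\nu m$. Hence $\sum_{G\setminus G'}|\ell_j(u)|\le C\nu^{3/2}m\le C\delta m$. On $G'$, the values $\ip u{Y_j}$ and $\ell_j(u)$ differ only on $J(u)$. By \eqref{eq:heavy}, that set contributes at most $C\varepsilon m/L^2$ to the sum and $C\varepsilon m$ to the sum of squares. Passing from $\cU_p$ to the unit ball and using \eqref{eq:bias} proves (i) and (ii). In the same way, \eqref{eq:heavy} and \eqref{eq:sub} give
\begin{equation}\label{eq:res}
\Big\|\sum_RY_jY_j^\tp\Big\|\le C\{|R|\log(em/|R|)+\varepsilon m/k\}\qquad(R\subseteq G').
\end{equation}

\emph{Proof of (iii).} Fix a $p\times k$ matrix $O$ with $\|O\|\le1$. By \eqref{eq:tail}, machine $j$ has an observation with $|O^\tp\xi|^2>n/k$ with probability at most $Cn(k^2/n)^{q/2}\le C\gamma/L^4$. Set such observations to zero. The modified $O^\tp Y_j$ has mean of norm at most $C$, again by \eqref{eq:tail}, and summands of norm at most $k^{-1/2}$. Bernstein's inequality and a union bound over $\cU_k$ give
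\[
\Pb(|O^\tp Y_j|>C\sqrt k)\le\varepsilon^2+C\gamma/L^4.
\]
The matrices $O$ have an $\varepsilon$-net in operator norm of size $(3/\varepsilon)^{kp}\le e^{3k^2p}$. By Chernoff's bound it is likely that, for every $O$ in the net, at most $Cm(\varepsilon^2k^2+\gamma/L^4)$ machines have $|O^\tp Y_j|>C\sqrt k$. If $\|O-O'\|\le\varepsilon$, then (ii) gives $\sum_{G'}|(O-O')^\tp Y_j|^2\le Ck\varepsilon^2m$. So at most $C\varepsilon^2m$ of these terms exceed $k$.

It follows that, for large $C_3$ and every $V$, the set $R=\{j\in G':|P_VY_j|^2>C_3k\}$ has at most $C\varepsilon m/k^2$ elements. By \eqref{eq:res}, $\|\sum_RY_jY_j^\tp\|\le C\varepsilon m/k$. Summing over an orthonormal basis of $V$ proves (iii).
\end{proof}

Define the reference point
\[
y^\circ=\sqrt n\mu'+\frac1m\sum_{G'}Y_j.
\]
By \eqref{eq:bias} and Lemma \ref{lem:means}(i), $|y^\circ-\sqrt n\mu|\le C\varepsilon$. In the next two lemmas we work on the events of Theorem \ref{thm:cov} and Lemmas \ref{lem:pilot} and \ref{lem:means}. There the vector $h=\sqrt n\mu'-\tilde y$ satisfies $|h|\le C\sqrt\gamma\le1$.

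\begin{lemma}[The filter]\label{lem:filter}
Step 2 stops after at most $m$ updates, and $|P_{V^\perp}(\check y-y^\circ)|\le C\sqrt{\gamma\varepsilon}$.
\end{lemma}
\begin{proof}
We may assume $p>k$. Let $B'$ be the set of machines outside $G'$, so $|B'|\le C\gamma m$. On $G'$ we have $x_j=Y_j+h$. Fix $C_2$ large. Lemma \ref{lem:means} and Theorem \ref{thm:cov} give
\[
\Big\|\frac1m\sum_{G'}x_jx_j^\tp-\hat\Sigma\Big\|\le C\varepsilon,\qquad\sum_{G'}\chi_j\le C\varepsilon m\quad\text{for every $k$-dimensional }V.
\]
We claim that $\sum_{G'}(1-\pi_j)\le k^{-1}\sum_{B'}(1-\pi_j)$ throughout. This holds at the start. Suppose it holds at some stage. Any unit vector $v$ lies in a $k$-dimensional subspace, and $\ip v{x_j}^2\le C_2k+\chi_j$ for the scores of that subspace. So
\begin{equation}\label{eq:lost}
\sum_{G'}(1-\pi_j)\ip v{x_j}^2\le C_2|B'|+C\varepsilon m\le C\varepsilon m.
\end{equation}
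The matrix examined in Step 2 is therefore within $C\varepsilon$ of $m^{-1}\sum_{B'}\pi_jx_jx_j^\tp$, with $C$ independent of $C_1$. If its $k$-th eigenvalue exceeds $C_1\varepsilon$ and $C_1$ is large, then
\[
\sum_{B'}\pi_j\chi_j\ge k(C_1-C)\varepsilon m-C_2k|B'|>k\sum_{G'}\pi_j\chi_j.
\]
Hence the update preserves the claim. Each update sets a positive weight to zero, so there are at most $m$ updates.

At termination, $\sum_{B'}\pi_j\ip v{x_j}^2\le C\varepsilon m$ for every unit $v\perp V$. Finally,
\[
m(\check y-y^\circ)=\sum_{B'}\pi_jx_j-\sum_{G'}(1-\pi_j)x_j-|B'|h.
\]
Each sum has total weight at most $C\gamma m$. The Cauchy--Schwarz inequality and \eqref{eq:lost} finish the proof.
\end{proof}

\begin{lemma}[Stopped sums]\label{lem:stop}
On two further likely events, $|\hat y_u-\ip u{y^\circ}|\le C\delta$ for all $u\in\cU_p$ and all Byzantine reports.
\end{lemma}
\begin{proof}
Fix $u\in\cU_p$ and an integer $a$ such that $d=\sqrt n\ip u{\mu'}-a$ satisfies $|d|\le2$. There are at most $5e^{4p}$ such pairs, and they include all those that Step 3 can use. Put $\psi_j=[M_{j\tau_j}]_{2K}-d\tau_j/n$. Then $|\psi_j|\le3K$ on every machine, and
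\begin{equation}\label{eq:ratio}
\hat y_u-\sqrt n\ip u{\mu'}=\frac{\sum_j\psi_j}{\sum_j\tau_j/n}.
\end{equation}

Let $j\in G$. The sequence $M_{ji}-di/n$ has independent centered increments $\zeta_i=\ip u{\xi_{ji}}/\sqrt n$. By Wald's identity, $\E(M_{j\tau_j}-d\tau_j/n)=0$. Clipping changes $M_{j\tau_j}$ by at most $\max_i|\zeta_i|\I\{|\zeta_i|>1\}$. Hence $|\E\psi_j|\le n\E|\zeta_1|^q\le C\gamma$.

Let $E_j$ be the event that $\max_i|M_{ji}|>K$ or $s_j(u)>6$. By (T5) and \eqref{eq:light},
\[
\Pb(E_j)\le2e^{-(K-2)^2/16}+C\gamma.
\]
Outside $E_j$ we have $\tau_j=n$ and $\psi_j=\ell_j(u)$. So $\psi_j-\ell_j(u)$ has mean $O(\gamma)$, and for every integer $s\ge2$,
\[
\E|\psi_j-\ell_j(u)|^s\le(4K)^s\Pb(E_j)+4^sK^{-2}\E|\ell_j(u)|^{s+2}\le s!\,C(K^{-2}+K^2\gamma)(CK)^{s-2}.
\]
By Bernstein's inequality and $\nu^2\le\gamma$, it is likely that for all pairs $(u,a)$,
\[
\frac1m\Big|\sum_G\{\psi_j-\ell_j(u)\}\Big|\le C(\gamma+\nu/K+K\nu\sqrt\gamma+K\nu^2)\le C\sqrt{\gamma\varepsilon}.
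\]
The machines outside $G$ add at most $CK\gamma m\le Cm\sqrt{\gamma\varepsilon}$ to the numerator of \eqref{eq:ratio}.

By Chernoff's bound for the number of events $E_j$, it is likely that for all pairs the denominator equals $(1-\eta)m$, with
\[
0\le\eta\le4e^{-(K-2)^2/16}+C\gamma\le\min\{1/2,\ C\sqrt{\gamma/\varepsilon}\}.
\]
Since $|\sum_G\ell_j(u)|\le C\varepsilon m$, the ratio \eqref{eq:ratio} is within $C\sqrt{\gamma\varepsilon}$ of $m^{-1}\sum_G\ell_j(u)$. Now apply Lemma \ref{lem:means}(i).
\end{proof}

\subsection{Proofs of Theorems \ref{thm:rate} and \ref{thm:eff}}

We first finish the analysis under \eqref{eq:regime}. By Lemmas \ref{lem:filter} and \ref{lem:stop}, the point $\check y+P_V(y^\circ-\check y)$ has objective value at most $C\delta$ in Step 3. So $z=\hat y-y^\circ$ satisfies $|\ip uz|\le C\delta$ for all $u\in\cU$. Every unit vector of $V$ is within $1/4$ of $\cU$, which gives $|P_Vz|\le C\delta+|z|/4$. Also $|P_{V^\perp}z|\le C\delta$. Hence, with probability at least $1-e^{-t}$ and for all Byzantine reports,
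\begin{equation}\label{eq:core}
|\hat y-y^\circ|\le C\delta,\qquad|\hat\mu-\mu|\le C\varepsilon/\sqrt n.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Write $\mathsf s=\sqrt{(p+t)/N}$. Suppose first that $\gamma=2g\gamma_0\le\gamma_*$. Since $\gamma_0\ge1/m$, there are at least $m/(2g)$ groups. So the fraction of groups containing a Byzantine machine and the new value of $\nu^2$ are both at most $\gamma$. The new value of $\omega$ is $\omega g^{-\kappa/2}\le g\gamma_0$. Thus \eqref{eq:regime} holds for the groups. The pilot has error $C\sqrt{\gamma_0/n}\le C\sqrt{\gamma/(gn)}$, as required. By \eqref{eq:core} the error is at most $C(\mathsf s+\gamma_0\sqrt{g/n})$, and here $g\gamma_0\le1$.

If instead $\gamma>\gamma_*$, the pilot is returned. Its error is at most $C\sqrt{\gamma_0/n}\le C\gamma_0\sqrt{g/n}$. In both cases
\[
|\hat\mu-\mu|\le C\mathsf s+C\min\big\{\sqrt{\gamma_0/n},\ \gamma_0\sqrt{g/n}\big\}.
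\]
If $\gamma_0=\nu^2$, this is at most $C\mathsf s$. If $\gamma_0=\alpha$, then $\alpha\sqrt g\le\alpha+\alpha^{1-1/q}\omega^{1/q}$, which gives \eqref{eq:rate}. The last assertion follows from $\alpha^{1-1/q}\omega^{1/q}\le\max(\alpha,\omega)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
Put $\nu_0=\sqrt{p/m}$. Since $\rho\to0$, we have $t\to\infty$ and
\[
\gamma=O(\rho^{1/2}\nu_0),\qquad\varepsilon=O(\rho^{-1/4}\nu_0),\qquad\delta=O(\rho^{1/8}\nu_0).
\]
So \eqref{eq:regime} eventually holds. By \eqref{eq:core}, it suffices to compare $y^\circ$ with $\sqrt n\bar X_{\rm hon}$.

For honest $j$, let $Y_j^0=\sqrt n(\bar X_j-\mu)$. The Marcinkiewicz--Zygmund and Minkowski inequalities give $\E|Y_j^0|^3\le Cp^{3/2}$. By \eqref{eq:bias},
\[
y^\circ-\sqrt n\mu=\frac1m\sum_{G'}Y_j^0+O(\gamma).
\]
We add back the missing honest machines. The set $G\setminus G'$ has $O_\Pb(1)$ elements, so it contributes $O_\Pb(m^{-2/3}\sqrt p)=o_\Pb(\nu_0)$. The vectors $Y_j^0\I\{j\notin G\}$ are independent. Their mean is $-\Pb(j\in G)\sqrt n(\mu'-\mu)=O(\gamma)$, and their second moment is at most $Cp\gamma^{1/3}$. They therefore contribute $o_\Pb(\nu_0)$ as well. Replacing $m$ by the number of honest machines changes the average by $O_\Pb(\alpha\nu_0)$. The last assertion follows from the central limit theorem.
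\end{proof}

\section{Proofs of the Computational Lower Bounds}\label{app:low}

\begin{proof}[Proof of Theorem \ref{thm:low}]
\emph{Construction.} Let $\eta=\alpha/4$ and $\theta=\sqrt\eta/2$. Let $\xi=-\theta$ with probability $1-\eta$, and $\xi=\xi'/\sqrt\eta$ otherwise. Here $\xi'$ is a two-point variable whose first three moments are
\[
\frac{1-\eta}2,\qquad\frac12-\frac{\eta(1-\eta)}4,\qquad\frac{\eta^2(1-\eta)}8.
\]
A two-point law can have any mean, any positive variance and any skewness. The variance here is at least $1/8$, so $\xi'$ exists and $|\xi'|\le C$. The moments of $\xi$ are $0,\frac12,0$. Thus $y=\xi+\mathcal N(0,\frac12)$ matches three moments of $\mathcal N(0,1)$.

Let $e=n^{-1/2}(1,\dots,1)^\tp\in\R^n$. Independently of $y$, draw $z_\perp\in e^\perp$ from
\[
(1-\eta)\,\mathcal N\big(0,\tfrac12I\big)+\eta\,\mathcal N\Big(0,\big(1+\tfrac{1-\eta}{2\eta}\big)I\Big).
\]
This law matches the standard Gaussian on $e^\perp$ up to degree three.

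Draw $v$ uniformly from $\{\pm p^{-1/2}\}^p$. Independently on each machine, let the $n$ projections on $v$ form the vector $ye+z_\perp$, and let the components orthogonal to $v$ be standard Gaussian. Declare the machine Byzantine if either component of weight $\eta$ was selected. This has probability at most $\alpha/2$. On an honest machine the projections are $\mathcal N(-\theta e,\frac12I)$. With Chernoff's bound, this proves (i).

\emph{The advantage.} For a law $A$ on a Euclidean space, let $\Phi_A(x)=\sum_\iota(\E_Ah_\iota)^2x^{|\iota|}$, where the $h_\iota$ are the orthonormal Hermite polynomials. This series has nonnegative coefficients. It is invariant under rotations, multiplicative over products of laws, and coefficient-wise convex in $A$. Let $A$ be the law of $ye+z_\perp$, and let $\mathbf X$ be the $N\times p$ data matrix.

If $f$ has degree at most $d$, then $\E_\Qb(f\mid\mathbf Xv)$ is a polynomial of degree at most $d$ in $\mathbf Xv$. Its Hermite expansion gives
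\[
\E_\Pb f=\E_\Qb\Big[f\cdot\E_v\sum_{|\iota|\le d}(\E_{A^{\otimes m}}h_\iota)\,h_\iota(\mathbf Xv)\Big].
\]
Moreover $\E_\Qb h_\iota(\mathbf Xv)h_{\iota'}(\mathbf Xv')=\I\{\iota=\iota'\}\ip v{v'}^{|\iota|}$. For an independent copy $v'$ of $v$, we have $0\le\E\ip v{v'}^s\le(s/p)^{s/2}$. The Cauchy--Schwarz inequality now yields
\[
\mathrm{Adv}_d^2\le\Phi_A\big(\sqrt{d/p}\big)^m.
\]

By Mehler's formula, the series of $\mathcal N(a,1+s)$ is $(1-s^2x^2)^{-1/2}\exp\{a^2x/(1-sx)\}$ for $|sx|<1$. Each of the laws of $y$ and $z_\perp$ has the form $(1-\eta)A_0+\eta A_1$. In both cases the formula gives $\Phi_{A_0}(1/\sqrt n)\le C$ and $\Phi_{A_1}(\eta/\sqrt n)\le C$. The coefficients of the mixture vanish in degrees one to three. In higher degrees they are at most those of $2\Phi_{A_0}+2\eta^2\Phi_{A_1}$. For $0\le x\le\eta/\sqrt n$, its series is therefore at most
\[
1+C(x\sqrt n)^4+C\eta^2(x\sqrt n/\eta)^4\le1+Cn^2x^4/\eta^2.
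\]
The hypothesis of (ii) says that $\sqrt{d/p}\le\eta/\sqrt n$. Multiplying the two series proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:allm}]
Take the pair of Theorem \ref{thm:low} with $M=\lceil p^{q/2}\rceil$ machines, one observation on each, and fraction $\alpha'=\alpha/(2n)$. For $d=p^{c/2}$ we have $16d\le\alpha'^2p$ eventually, and $Md^2/(\alpha'^2p^2)=O(p^{-c})$. Hence $\mathrm{Adv}_d\to1$.

Given the $M$ points, fill $m$ machines of size $n$ by sampling from them with replacement. Call a machine Byzantine if it draws a contaminated point. With probability $1-o(1)$, at most $\alpha'M$ points are contaminated and at most $\alpha m$ machines are Byzantine. Conditionally on the points and on the Byzantine set, the other machines hold i.i.d.\ samples from the empirical law $P$ of the clean points.

For standard Gaussian vectors $g_i$, Chevet's inequality and Gaussian concentration give
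\[
\sup_v\Big(\sum_{i\le M}|\ip v{g_i}|^q\Big)^{1/q}\le C(M^{1/q}+\sqrt p)\le CM^{1/q}
\]
with probability $1-o(1)$. So $P$ satisfies \eqref{eq:mom} with a constant $\sigma$ under both hypotheses. Its mean is within $O_\Pb(\sqrt{p/M})=o_\Pb(\sqrt{\alpha/n})$ of the Gaussian mean. That mean is zero under $\Qb$ and has norm $\frac14\sqrt{\alpha/(2n)}$ under $\Pb$. Comparing $|\hat\mu|$ with $\frac1{12}\sqrt{\alpha/n}$ therefore distinguishes the two laws.
\end{proof}

\section{Proof of Theorem \ref{thm:opt}}\label{app:opt}

The radii $R_s$ are deterministic. Since $1-\bar\varrho\ge(1-\varrho)/2$, they satisfy $R_s\le R_0$ and $R_T\le\bar\varrho^{\,T}R_0+2\Lambda\mathsf e(t')/(1-\varrho)$. By a volume comparison, the grid of round $s$ has at most $\{9/(1-\varrho)\}^p$ points within distance $3R_s/2$ of $\theta^*$. Apply Theorem \ref{thm:rate} at each of these points, for each $s<T$. With probability at least $1-e^{-t}$, all the gradient estimates have error at most $\mathsf e(t')$, whatever the Byzantine machines report.

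On this event, suppose that $|\theta^{(s)}-\theta^*|\le R_s$. Then $|\bar\theta-\theta^*|\le(3-\varrho)R_s/2$, so $\bar\theta$ is one of these grid points. By \eqref{eq:contr},
\[
|\theta^{(s+1)}-\theta^*|\le\bar\varrho R_s+\Lambda\mathsf e(t')=R_{s+1}.
\]
The theorem follows by induction. \qed

\end{document}
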